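# Does α-πBO Forget a Wrong Belief? Min–Max Normalization as a Hidden Trust Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief about the optimum can be injected into Bayesian optimization (BO) by multiplying the acquisition by a bounded factor with trust level $\alpha$. The α-πBO rule min–max normalizes the acquisition first. HapBO removes that step, and shows that static trust can then give GP-UCB linear regret. We ask what the normalization was doing. On a finite candidate set it makes GP-UCB forget any belief: regret is almost surely logarithmic, with exactly the unshaped constant. Forgetting can, however, take a tower of exponentials of rounds. Over slowly growing candidate sets, the worst-case average regret is
$$\left(\frac{(1+o(1))\log\frac1{1-\alpha}}{\log^*T}\right)^{\log^*T},$$
where $\log^*$ is the iterated logarithm. On an interval, forgetting persists for the Matérn-1/2 kernel. For every smoother Matérn kernel, in every dimension, it fails: any nonconstant continuous belief causes linear Bayesian regret. The failure follows from a fact of independent interest: no design can flatten the posterior variance up to the boundary.

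## 1 Introduction

Prior-guided BO needs a way to recover when the expert is wrong. A common choice is to fade the belief on a schedule. α-πBO (Guay-Hottin et al., 2025) instead keeps the belief forever and puts a floor under its multiplier. HapBO (Giroux et al., 2026) adopts this multiplier but applies it to the raw acquisition, without min–max normalization.

Giroux et al. prove that the two versions have the same guarantee for noiseless expected improvement. For noisy GP-UCB they analyze the raw version, and give a two-point problem on which it has linear regret. On two points, however, the normalized rule is plain GP-UCB, because the lower index is mapped to zero.

Our question is whether normalization protects against a wrong belief in general, and if so, how quickly. Our contributions are as follows:

**(i)** On finite domains, normalized shaping with static trust obeys the same strong law as unshaped GP-UCB (Theorem 1).

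**(ii)** We determine the worst-case speed of forgetting, including its dependence on $\alpha$ (Theorem 2, Corollary 1).

**(iii)** We prove that Matérn posterior variances with $\nu>1/2$ cannot be equalized on a cube (Theorem 3).

**(iv)** We deduce that forgetting fails on cubes for every $\nu>1/2$, and show that it holds on the interval at $\nu=1/2$ (Theorem 4).

## 2 Related Work

**Prior-guided BO.** πBO (Hvarfner et al., 2022) and DynMeanBO (Qu et al., 2026) obtain their guarantees through explicit decay. The closest results are Theorem 3 and Proposition 3 of Giroux et al. (2026). For the raw rule, their bound gives regret $O(\sqrt{T\beta_T\gamma_T})$ if the belief is exact at an optimizer or if trust decays like $1/t$, and their example shows that regret can otherwise be linear. We take the normalized rule from their Corollary 1, and know of no earlier regret analysis of it for UCB.

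**Strong laws for UCB.** Cowan and Katehakis (2015) and Fan and Glynn (2022) prove almost-sure limits for the pull counts of unshaped index policies. Theorem 1 uses their device of inspecting an arm at its last pull. The new difficulty is that the ranking of two candidates depends on the index of a third.

**Posterior variance near a boundary.** Bånkestad et al. (2026) and Jarl et al. (2026) study inflated boundary variance under random and space-filling designs. One might expect extra observations near the boundary to cancel the effect. Theorem 3 rules this out for all designs.

**Borrowed techniques.** The product estimate in Theorem 2 is in the spirit of Radzik's (1992) analysis of the Newton–Dinkelbach method. Theorem 3 compares a design with its translate, as in the sliding method (Berestycki and Nirenberg, 1991), and uses IMS localization (Simon, 1983). The martingale argument in Lemma 2 follows Bect et al. (2019).

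## 3 Methodology

### 3.1 Shaping the acquisition function

We maximize $f$ from observations with independent $\mathcal N(0,\lambda)$ noise, $\lambda>0$. The surrogate is a zero-mean Gaussian process with a fixed kernel, $k(x,x)\le1$, and the same noise variance. Its posterior mean and standard deviation are $\mu_t$ and $\sigma_t$. Put
$$w_t=\sqrt{\beta_t}\,\sigma_{t-1},\qquad U_t=\mu_{t-1}+w_t,\qquad a_t=\min U_t,\qquad b_t=\max U_t .$$
A belief $\pi:\mathcal X\to[0,1]$ and a trust level $\alpha\in(0,1)$ define the multiplier $M=1-\alpha+\alpha\pi\in[m,1]$, where $m=1-\alpha$. Dividing by $b_t-a_t$ does not change the ranking, so the normalized rule is
$$x_t\in\arg\max_x\;M(x)\,\bigl(U_t(x)-a_t\bigr).\tag{1}$$
Re-querying is allowed, and ties are broken by any measurable function of the history. The raw rule has $0$ in place of the *baseline* $a_t$.

### 3.2 Theory guarantees

**On finite domains**, the candidate with the lowest index is not queried, so its index grows with $\beta_t$. The baseline therefore climbs to the optimal value $f^\star$, where the multiplier stops mattering (Theorem 1).

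Informally, the climb is slow for the following reason. Write $\Delta=f^\star-f$. While the baseline is $f^\star-D$, the rule exploits the maximizer of $M(x)(D-\Delta(x))$. That candidate is sampled so often that its index is pinned near its true value, and it becomes the next baseline. Undoing $n$ such samples takes exponentially many rounds in $n$. The successive values of $D$ are Newton's iterates for the root of the convex function $\max_xM(x)(D-\Delta(x))$. The rule thus makes one Newton step per exponentiation of time (Theorem 2).

**On continuous domains**, forgetting requires the whole surface $U_t$ to become flat. For $\nu>1/2$ a boundary layer prevents this (Theorem 3). For Matérn-3/2 or 5/2 and a smooth belief, a nonzero belief gradient at an interior optimum already forces linear regret (Theorem 4).

Appendix A contains the precise statements and all proofs.

## 4 Conclusion and future work

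Min–max normalization acts as a trust schedule, but it can be extremely slow on grids and it stalls on cubes with the usual kernels. Subtracting the best lower confidence bound instead avoids both problems (Remark 1).

Our results concern cumulative regret, fixed hyperparameters and $\beta_t\to\infty$. They are asymptotic and make no prediction about budgets of a few dozen queries. The cases $\nu<1/2$, and $\nu=1/2$ with $d\ge2$, remain open, as do domains without boundary.

## Appendix A: Theory

**Notation.** Cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$, and $\hat w_t=w_t(x_t)$. The number of natural logarithms needed to bring $T$ to at most $1$ is $\log^*T$. Positive constants $c,C$ may change from line to line.

### A.1 Common results

Comparing $x_t$ with a maximizer of $U_t$ in (1) gives
$$U_t(x_t)-a_t\ \ge\ m\,(b_t-a_t).\tag{2}$$

**Lemma 1 (exploration).** *Let $k$ be continuous on a compact $\mathcal X$ and let $\beta_t\to\infty$. On any run with $\sup_t\|\mu_t\|_\infty<\infty$, we have $\|\sigma_t\|_\infty\to0$.*

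*Proof.* The $\sigma_t$ are decreasing and equicontinuous, so they converge uniformly. Query $t$ lowers the variance at $x_t$ from $v$ by $v^2/(v+\lambda)$. Hence $\sigma_{t-1}(x_t)\to0$. By (2), $m\|\sigma_{t-1}\|_\infty\le\sigma_{t-1}(x_t)+2\|\mu_{t-1}\|_\infty/\sqrt{\beta_t}$. ∎

### A.2 Regime I: finite candidate sets

**Assumption 1.** $|\mathcal X|=N$, the objective is fixed, and the kernel matrix $K$ is nonsingular, with $Q=\|K^{-1}\|_{\rm op}$. The schedule is $\beta_t=2\log(c_\beta Nt^2)$ for a constant $c_\beta>1$, as in Srinivas et al. (2010).

In this subsection, constants depend only on $\alpha,\lambda,c_\beta$. Let $n_x(t)$ count the queries of $x$ up to round $t$. The posterior precision matrix is $K^{-1}+\operatorname{diag}(n_x/\lambda)$, so
$$n_x(t)/\lambda\ \le\ \sigma_t^{-2}(x)\ \le\ Q+n_x(t)/\lambda .\tag{3}$$
In particular,
$$\#\{t\le T:\hat w_t>\epsilon\}\le N(1+\lambda\beta_T/\epsilon^2).\tag{4}$$

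Give each candidate its own noise sequence, with partial sums $S_{x,n}$, and put $Z=\sup_{x,n}n^{-2/3}|S_{x,n}|$. Summing eighth moments gives $\mathbb EZ\le CN$.

Let $\bar y$ be the vector of sample means, set to zero at unqueried candidates. The vector $\mu_t$ minimizes $u^\top K^{-1}u+\sum_xn_x(u_x-\bar y_x)^2/\lambda$. Comparison with $u=\bar y$ gives $\mu_t(x)^2\le Q|\bar y|^2$ and $n_x(\mu_t(x)-\bar y_x)^2\le\lambda Q|\bar y|^2$. Together with (3), this yields
$$|\mu_{t-1}-f|\le Y\sigma_{t-1}^{2/3}\le Y\beta_t^{-1/3}(1+w_t),\qquad Y=CNQ(\|f\|_\infty+Z).\tag{5}$$

**Theorem 1 (every belief is forgotten).** *Under Assumption 1, almost surely, every suboptimal $x$ satisfies $n_x(T)/\beta_T\to\lambda/\Delta(x)^2$. Hence*
$$R_T/\beta_T\to\sum_{x:\Delta(x)>0}\lambda/\Delta(x),$$
*whatever $\pi$ and $\alpha$ are. The same holds for history-dependent multipliers in $[m,1]$.*

*Proof.* By (5) and Lemma 1, $\sigma_t\to0$, $\mu_t\to f$, and every $n_x\to\infty$. In particular $\liminf b_t\ge f^\star$.

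Suppose $a=\liminf a_t<f^\star$. By (2), $\liminf U_t(x_t)\ge a':=(1-m)a+mf^\star>a$. If $s$ is the last round before $t$ that queried $x$, then $s\to\infty$, and $w_t(x)\ge(1-o(1))w_s(x)$ by (3). Thus $\liminf U_t(x)\ge a'$ for every $x$, a contradiction.

So $\liminf w_t(x)\ge\Delta(x)$, and (3) gives the upper bound on $n_x(T)$.

By (4), there are rounds $t\in[T/2,T]$ with $\hat w_t\to0$. In these rounds $U_t(x_t)-a_t\to0$, so (2) gives $b_t\le f^\star+o(1)$ and $w_t(x)\le\Delta(x)+o(1)$. Since $\beta_t/\beta_T\to1$, (3) gives the lower bound. The rule entered only through (2). ∎

Define
$$\Gamma_J=(m^{-1/J}-1)^J=\left(\frac{(1+o(1))\log(1/m)}{J}\right)^J .$$

**Theorem 2 (speed of forgetting).** *Consider problems satisfying Assumption 1 with $0\le f\le1$.*

*(a) If $J\ge1$ is an integer with $J+\log^*(JNQ)+C\le\log^*T$, then $\mathbb ER_T\le C\,\Gamma_JT$.*

*(b) For every large $J$ there is a problem with $K=I$ and $N=J+2$ on which, with probability at least $1/2$,*
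$$R_T\ge\frac{m\,\Gamma_J}{8J^3}\,T\qquad\text{for all }T\ge e^{4J^2}\text{ with }\log^*T\le J .$$

*Proof of (a).* Put $\theta=6\Gamma_J/m$, which we may assume is at most $1$, and $\epsilon=m^2\theta/(6(J+1))$. We work on the event $Z\le CN/\theta$, whose complement has probability at most $\theta$. Let $t_*$ be the first round at which this bound guarantees
$$Y\beta_t^{-1/3}\le\eta:=\epsilon/12,\qquad (Q+1/\lambda)/\beta_t\le\epsilon .$$
Define $D_t=\max_x(\Delta(x)-w_t(x))\le1$ and $e_t=D_t-\Delta(x_t)+\hat w_t\ge0$.

*Step 1 (selection inequality).* Let $t\ge t_*$ and $\hat w_t\le2$. Then $D_t\ge-2$, so $D_t$ is attained where $w_t\le3$. By (5), $|U_t-f-w_t|\le4\eta$ wherever $w_t\le3$, and $U_t\ge f^\star+2-4\eta$ elsewhere. Hence $|f^\star-a_t-D_t|\le4\eta$.

It follows that $U_t(x_t)-a_t\le e_t+7\eta$ and $U_t(y)-a_t\ge D_t-\Delta(y)-5\eta$. So (1) gives
$$M(x_t)\,e_t\ \ge\ M(y)\bigl(D_t-\Delta(y)\bigr)-\epsilon\qquad\text{for all }y.\tag{6}$$
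Taking $y$ optimal gives $e_t\ge mD_t-\epsilon$.

*Step 2 (a low baseline has a witness).* Put $\kappa=\min(1,\lambda/2)(\epsilon^2/2)^{1/\epsilon}$. Suppose $D_t\ge\theta$ and $\kappa\log t\ge t_*$. We claim there is a round $s\in[\kappa\log t,t)$ with $\hat w_s\le\epsilon$ and $\Delta(x_s)\ge D_t$.

Let $x$ attain $D_t$. Then $w_t(x)<1$, so by (3) its last query $s<t$ exists and satisfies $s\ge\lambda\beta_t/2$. If $\hat w_s\le\epsilon$, we are done. Otherwise use (3) to write
$$1<w_t(x)^{-2}\le(\beta_s/\beta_t)\,\hat w_s^{-2}+\epsilon .$$
This implies $\beta_s\ge\epsilon^2\beta_t/2$, $\hat w_s\le\sqrt2$, and $w_t(x)\ge\hat w_s-2\epsilon$. By Step 1,
$$D_t\le D_s-e_s+2\epsilon\le(1-m)D_s+3\epsilon,$$
so $D_s\ge(1+m/2)D_t$. Now repeat from $s$. Since $D\le1$, there are at most $1/\epsilon$ repetitions. Inductively, all visited rounds are at least $\kappa\beta_t\ge\kappa\log t\ge t_*$. This proves the claim.

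*Step 3 (chains of witnesses are short).* Let $\tau_0=t_*$ and $\tau_{i+1}=\exp(\tau_i/\kappa)$. Suppose $D_{t_0}\ge\theta$ for some $t_0\ge\tau_{J+1}$. For $j=1,\dots,J+1$, let $t_j$ be a witness for $t_{j-1}$. Write $D_j,e_j,\Delta_j,M_j$ for the values at round $t_j$ and its query.

The chain can be continued at each step. Indeed, $\Delta_j\ge D_{j-1}\ge\theta$ and $D_j\ge\Delta_j+e_j-\epsilon$. Step 1 then gives $e_j\ge m\theta/2\ge\epsilon$, so $D_j\ge\theta$.

The same inequalities give $D_{j+1}-\Delta_j\ge e_{j+1}+e_j-2\epsilon$. Apply (6) at $t_{j+1}$ with $y=x_{t_j}$, and use $3\epsilon/m\le e_j/(J+1)$:
$$\frac{M_{j+1}}{M_j}\ \ge\ 1+\frac J{J+1}\,\frac{e_j}{e_{j+1}} .$$
Multiplying over $j\le J$ and using convexity of $u\mapsto\log(1+e^u)$,
$$\frac1m\ \ge\ \Bigl(1+\frac J{J+1}\Bigl(\frac{e_1}{e_{J+1}}\Bigr)^{1/J}\Bigr)^J .$$
Since $e_{J+1}\le1$, we get $e_1<3\Gamma_J=m\theta/2$, a contradiction.

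*Step 4 (sum).* Thus $\Delta(x_t)\le\theta+\hat w_t$ for $t\ge\tau_{J+1}$. By (4),
$$\mathbb ER_T\le3\theta T+\tau_{J+1}+N(1+\lambda\beta_T/\epsilon^2).$$
The numbers $u_i=2\tau_i/\kappa$ satisfy $u_{i+1}\le e^{u_i}$. Since $1/\epsilon\le e^{CJ^2}$, we have $\log^*u_0\le\log^*(JNQ)+C$. The hypothesis on $T$ therefore makes the last two terms at most $\theta T$. ∎

*Proof of (b).* Put $q=(1-m^{1/J})(1-1/J)$ and $\Delta_i=J^{-3}q^{i+1}$ for $-1\le i<J$. The candidates are $z,0,1,\dots,J$, with $f=1-\Delta$ and
$$\Delta(z)=1,\quad\Delta(i)=\Delta_i\ \ (i<J),\quad\Delta(J)=0,\qquad M(z)=1,\quad M(i)=m^{i/J}.$$
Let $\epsilon=m\Delta_{J-1}/(5J)=e^{-O(J\log J)}$, and call a round *narrow* if $\hat w_t\le\epsilon$. For $t\ge s_0:=e^{J^2}$, (4) shows that all but $\sqrt t$ of the first $t$ rounds are narrow.

With probability $1-O(Ns_0^{-1/2})$, we have $S_{x,n}^2\le3\lambda n\log\max(n,s_0)$ for all $x,n$. Since $K=I$, $|\mu-f|\le\sigma(1+|S_{x,n}|/\sqrt{\lambda n})$ after $n$ queries. On this event,
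$$f\le U_t\le f+2w_t\qquad(t\ge s_0).$$
Say that round $t$ has *level $i$* if $1-a_t\ge(1-\frac1{2J})\Delta_{i-1}$.

*Step 1 (a narrow round of level $i<J$ selects among $z,0,\dots,i$).* Let $u=1-a_t$. Candidate $i$ scores at least $M(i)(u-\Delta_i)$. A selected candidate $l>i$ would score at most $M(i)m^{1/J}u+2\epsilon$. The difference is at least $m\Delta_i/(2J)-2\epsilon>0$.

*Step 2 (start).* Let $c_1=1/(150\lambda)$. Split the range $\log t\in[J^2,2J^2]$ into $\lfloor J^2/c_1\rfloor$ blocks of length $c_1$, discarding the remainder. On these blocks $\beta_t\le9J^2$.

If $z$ has at least $144\lambda J^2$ queries before the last block, then $a_t\le2w_t(z)\le1/2$ throughout that block.

Otherwise some earlier block contains no query of $z$. In it, $\mu(z)$ and $\sigma(z)\ge1/(13J)$ are constant. Its last third contains a narrow round $t'$, and $M(z)=1$ gives $U_{t'}(z)\le U_{t'}(x_{t'})\le1+2\epsilon$. For $t$ in its first third, $\sqrt{\beta_{t'}}-\sqrt{\beta_t}\ge c_1/(6J)$. Therefore
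$$a_t\le U_t(z)\le1+2\epsilon-c_1/(78J^2)\le1-J^{-3}.$$
In both cases there is $t_0\in[s_0,s_0^2]$ such that at least $ct_0$ rounds in $[s_0,t_0]$ have level $0$.

*Step 3 (one exponential per level).* Suppose at least $ct_i$ rounds in $[s_0,t_i]$ have level $i\le J-2$. By Step 1, some $x$ with $\Delta(x)\ge\Delta_i$ has at least $ct_i/(2N)$ queries. For $t_i<t\le t_{i+1}:=\lfloor e^{\sqrt{t_i}}\rfloor$, we have $w_t(x)^2\le CN/\sqrt{t_i}\le\epsilon^2$. So $a_t\le1-\Delta_i+2\epsilon$, and all these rounds have level $i+1$.

Every narrow round in $(t_0,t_{J-1}]$ thus costs at least $\Delta_{J-1}\ge m\Gamma_J/(4J^3)$. For $e^{4J^2}\le T\le t_{J-1}$, such rounds make up at least half of the first $T$. Finally, with $u_0=10$ and $u_{i+1}=e^{u_i}$, induction gives $t_i\ge9u_i^2$. Hence $\log^*t_{J-1}>J$. ∎

**Corollary 1 (sharp worst-case rate).** *The supremum of $\mathbb ER_T/T$ over all beliefs and all problems in Theorem 2 with $N,Q\le2^{\log^*T}$ equals*
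$$\left(\frac{(1+o(1))\log\frac1{1-\alpha}}{\log^*T}\right)^{\log^*T}.$$

*Proof.* Take $J=\log^*T-O(\log^*\log^*T)$ in (a) and $J=\log^*T$ in (b). Both bounds equal $\Gamma_{\log^*T}\,e^{o(\log^*T)}$. ∎

### A.3 Regime II: Matérn kernels on a cube

Let $\mathcal X=[0,1]^d$ and let $k$ be an isotropic Matérn kernel of smoothness $\nu$. A *design* is a finite measure $\xi$ on $\mathcal X$; queries $x_1,\dots,x_t$ correspond to $\xi=\lambda^{-1}\sum_i\delta_{x_i}$. The posterior covariance is the reproducing kernel of the squared norm $\|u\|_k^2+\int u^2d\xi$, and $v_\xi$ is its diagonal. The next result does not involve any optimizer.

**Theorem 3 (the variance cannot be equalized).** *Let $\nu>1/2$ and $\beta_n\to\infty$. For no sequence of designs does $\beta_nv_{\xi_n}$ converge uniformly to a function that is positive on $\partial\mathcal X$.*

*Proof.* Suppose it does. Put $s=\nu+d/2>1$. Dilate the cube to $\Omega=[0,S]^d$, with $S^{2\nu}$ a suitable constant multiple of $\beta_n$, and divide the squared norm by $\beta_n$. The prior inner product becomes
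$$\langle u,u'\rangle=\int_{\mathbb R^d}u\,Au',\qquad A=(h^2-\nabla^2)^s,\qquad h\asymp1/S .$$
Write $\xi$ for the rescaled design and $\|u\|_\xi^2=\|u\|^2+\int u^2d\xi$. Let $G$ be the reproducing kernel, $G_x=G(x,\cdot)$, and
$$v(x)=G(x,x)=\sup\{u(x)^2:\|u\|_\xi\le1\}.$$
The *depth* of a point is its distance to $\mathbb R^d\setminus\Omega$. As $n\to\infty$, our supposition gives, for some $c_0>0$:

- $v\le C$ on $\Omega$;
- $v\ge c$ at points of $\Omega$ of depth at most $c_0S$;
- $v(x)-v(y)=o(1)$ uniformly over $x,y\in\Omega$ with $|x-y|\le1$ (*flatness*).

Constants below are independent of $n$ and of the parameters $L,\eta,l$.

*Step 1 (local estimates).* Let $|u|_{s,B}$ be the top-order Sobolev–Slobodeckij seminorm on a ball. For balls of bounded overlap, $\sum_B|u|_{s,B}^2\le C\|u\|^2$. The Deny–Lions lemma gives
$$\|u\|_{H^s(2B)}\le C\bigl(|u|_{s,2B}+\|u\|_{L^2(O)}\bigr)$$
when $B$ is a unit ball and $O\subset B$ contains a ball of fixed radius.

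Let $B$ have radius $R\in[1,S]$ and centre in $\Omega$. Let $\chi$ be a cutoff equal to $1$ on $B$ and supported in $2B$. By $v\le C$ and scaling,
$$\sup_{B\cap\Omega}|u|\le C\|\chi u\|_\xi\le C\Bigl(|u|_{s,2B}+R^{-\nu}\sup_{B\cap\Omega}|u|+\|u\|_{L^2(\xi,2B)}\Bigr).$$
For a large fixed radius $R_0$ the middle term is absorbed:
$$\sup_{B\cap\Omega}|u|\le C\bigl(|u|_{s,2B}+\|u\|_{L^2(\xi,2B)}\bigr).\tag{7}$$
Taking $u=1$ on $2B$ shows $\xi(2B)\ge c$. Summing over a bounded-overlap cover of $\Omega$ by such balls gives the first of the bounds
$$\sum_B\|u\|_{H^s(2B)}^2\le C\|u\|_\xi^2,\qquad\|u\|_{L^2(\Omega+B_R)}\le CR^s\|u\|_\xi\quad(R\ge1).\tag{8}$$
The second follows from the first and Deny–Lions at scale $R$ when $R\le S$. For $R>S$ it follows from $\|u\|_{L^2}\le h^{-s}\|u\|$.

By Sobolev embedding, $x\mapsto G_x$ is uniformly bounded and Hölder in $\|\cdot\|_\xi$ within distance $4$ of $\Omega$. So for $x\in\Omega$ of depth at most $c_0S$, we have $G(x,y)\ge c$ when $y$ is close to $x$. Since $\int G_x^2\,d\xi\le v(x)$, the part of $\xi$ at these depths has bounded mass in every unit ball.

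*Step 2 (localization).* Let $L\ge1$. Let $\psi$ be constant on $\{\text{depth}\le L\}$, which includes the exterior, with $|\nabla^j\psi|\le C_jL^{-j}$ for all $j\ge0$. We claim
$$\mathcal C_\psi(u):=\|\psi u\|^2-\langle u,\psi^2u\rangle=O(L^{-\vartheta})\,\|u\|_\xi^2,\qquad\vartheta=\min(s,2)>1.\tag{9}$$
The form equals $-\frac12\int u\,[[A,\psi],\psi]u$. Subtracting a constant, we may assume $\psi=0$ at depth at most $L$.

Write $u=u_1+u_2$, where $u_1$ is $u$ times a unit-scale cutoff equal to $1$ on $\Omega$. Then $\|u_1\|_{H^s}\le C\|u\|_\xi$ by (8), and
$$\mathcal C_\psi(u)=\mathcal C_\psi(u_1)-\langle u_2,\psi^2u_1\rangle .$$

The $j$th derivatives of the symbol of $A$ are $O((h+|\omega|)^{2s-j})$. Split the symbol smoothly at $|\omega|=1$.

- The high-frequency part is a symbol of order $2s$, uniformly in $h$. Its double commutator has order $2s-2$ and depends bilinearly on $\nabla\psi$, so its $H^s\to H^{-s}$ norm is $O(L^{-2})$.
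- By dyadic decomposition, the low-frequency part has kernel $O((1+|z|)^{-d-2s})$. The double commutator multiplies this by $O(L^{-2}|z|^2)$. As $s>1$, Schur's test bounds its $L^2$ norm by $O(L^{-2})$.

Finally, the supports of $u_2$ and $\psi$ are at least $L$ apart, and the kernel of $A$ is $O(|z|^{-d-2s})$ for $|z|\ge1$. Summing over distances $R=2^jL$ and using (8),
$$|\langle u_2,\psi^2u_1\rangle|\le C\sum_RR^{-2s}R^s\|u\|_\xi^2\le CL^{-s}\|u\|_\xi^2 .$$

*Step 3 (bounding the mass everywhere).* Let $\tilde\xi$ be $\xi$ restricted to depth at most $c_0S$, plus Lebesgue measure at depth at least $c_0S/2$. It satisfies (7), hence (8) and (9).

Choose $\chi_1^2+\chi_2^2=1$, varying at scale $S$, with $\chi_1=1$ at depth at most $c_0S/8$ and $\chi_1=0$ at depth at least $c_0S/4$. Then
$$\|\chi_1u\|_{\tilde\xi}^2=\|\chi_1u\|_\xi^2\le\|u\|_\xi^2+\mathcal C_{\chi_1}(u)+\mathcal C_{\chi_2}(u)=(1+o(1))\|u\|_\xi^2,$$
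and likewise with the designs exchanged. So their variances agree up to a factor $1+o(1)$ at depth at most $c_0S/8$.

Replace $\xi$ by $\tilde\xi$. Flatness and $v\ge c$ persist at those depths, and now every unit ball has bounded mass.

*Step 4 (sliding the design).* Fix $\eta\in(0,1/4]$ and let $e$ be the first coordinate vector. Let $\xi',G',v'$ be the translates of $\xi,G,v$ by $\eta e$, and put $\zeta=\xi'-\xi$. By (8) and the mass bound, $\|\cdot\|_\xi$ and $\|\cdot\|_{\xi'}$ are uniformly equivalent. Evaluating the inner product of $G_x$ and $G'_x$ in both norms gives
$$v(x)-v'(x)=\int G(x,y)G'(x,y)\,d\zeta(y).$$
For large fixed $L$, take $\psi$ as in Step 2, equal to $1$ at depth at most $L+1$ and to $0$ at depth at least $2L$. Symmetrizing,
$$\int\psi^2(v-v')\,d\zeta=\mathcal Q+\frac12\iint(\psi(x)-\psi(y))^2GG'\,d\zeta\,d\zeta,\tag{10}$$
where $\mathcal Q=\iint\psi(x)\psi(y)GG'\,d\zeta\,d\zeta$. We estimate the three terms in turn.

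First, the reproducing property and (9) give, on the support of $\zeta$,
$$\|(\psi-\psi(x))G_x\|_\xi^2=\mathcal C_\psi(G_x)\le CL^{-\vartheta},$$
and likewise for $G'$. The last integrand in (10) vanishes unless $x$ or $y$ has depth at most $2L$. By Cauchy–Schwarz, that term is $O(L^{1-\vartheta}S^{d-1})$.

Second, let $K_1$ be the reproducing kernel of $H^s(\mathbb R^d)$. Since $\|u\|_\xi\le C\|u\|_{H^s}$, we have $G,G'\succeq cK_1$ as kernels. Schur's product theorem and $\hat K_1*\hat K_1\ge c\hat K_1$ give $GG'\succeq cK_1$. Hence, for every test function $\varphi$,
$$\mathcal Q\ge c\Bigl(\int\varphi\psi\,d\zeta\Bigr)^2\Big/\|\varphi\|_{H^s}^2 .$$
Fix $\varphi_0\in C_c^\infty(\mathbb R)$, nonincreasing on $[0,\infty)$, with slope $-1$ on $[0,2R_0+1]$. Let $\varphi$ be $\varphi_0(x_1)$ times a unit-scale cutoff in the other coordinates, equal to $1$ on $[0,S]^{d-1}$. Then $\|\varphi\|_{H^s}^2\le CS^{d-1}$, and
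$$\Bigl|\int\varphi\psi\,d\zeta\Bigr|\ge\eta\,\xi\{x_1\le2R_0\}\ge c\eta S^{d-1}.$$
So $\mathcal Q\ge c\eta^2S^{d-1}$.

Third, let $\Sigma=\{x\in\Omega:x_1\le1\text{ or }x_1\ge S-1\}$. For $x\in\Sigma$, let $e_x=\pm e$ point inward and put
$$\delta_\eta^3(x)=v(x-\eta e_x)-3v(x)+3v(x+\eta e_x)-v(x+2\eta e_x).$$
By flatness, this equals $v(x-\eta e_x)-v(x)+o(1)$. Also by flatness, $v-v'=o(1)$ on the left of (10), except where the translation crosses a face. So the left side is at most $\int_\Sigma|\delta^3_\eta|\,d\xi+o(1)LS^{d-1}$.

Letting $n\to\infty$ and then $L\to\infty$, we obtain
$$\liminf_n\;S^{1-d}\int_\Sigma\eta^{-2}|\delta_\eta^3|\,d\xi\ \ge\ c\qquad\text{for every }\eta\in(0,1/4].\tag{11}$$

*Step 5 (third differences are summable over scales).* We show that, for a small constant $r_0$, for $\eta_j=2^{-j-2}r_0$, and for every fixed $l$,
$$\sum_{j=1}^l\eta_j^{-2}|\delta^3_{\eta_j}(x)|\le C+o(1)\qquad\text{uniformly on }\Sigma.\tag{12}$$
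Since $\xi(\Sigma)\le CS^{d-1}$, this contradicts (11) for large $l$.

The prior kernel is $c\int_0^\infty r^{\nu-1}e^{-h^2r-|z|^2/4r}dr$. Let $E(z)$ be the same integral over $(0,1)$, and $E_x=E(x-\cdot)$. The function $E$ and its derivatives decay rapidly, $\|E\|\le C$, and
$$|1-(h^2+|\omega|^2)^s\hat E(\omega)|\le Ce^{-|\omega|^2/2}.$$

Let $P_x$ represent the functional $u\mapsto u(x)-\langle u,E_x\rangle$ in $\|\cdot\|_\xi$, and write $\partial=\partial/\partial x_1$. For integers $j>\nu$,
$$\|\partial^jP_x\|_\xi^2\le C\int|\omega|^{2j-2s}e^{-|\omega|^2}d\omega\le C .$$
Also $\|P_x\|_\xi\le C$ near $\Omega$. By interpolation on segments, all $\partial^jP_x$ are bounded there.

Now $F_x:=G_x-E_x$ equals $P_x-\int E(x-y)G_y\,d\xi(y)$, and
$$v(x)=\|F_x\|_\xi^2-\int E(x-y)^2d\xi(y)+\text{const}.$$
Because $\nu>1/2$, $\partial E$ is Hölder and absolutely continuous on lines. Differentiating twice gives, almost everywhere on each line parallel to $e$,
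$$\partial^2v(x)=V(x)-2\int\partial^2E(x-y)\,G(x,y)\,d\xi(y).$$
Here $V=2\|\partial F\|_\xi^2+2\langle F,\partial^2P\rangle_\xi-2\int(\partial E)^2d\xi$ is uniformly bounded and Hölder near $\Omega$. If $\nu>1$, then $\partial^2E$ is Hölder too. So $|\delta_\eta^3|\le C\eta^{2+\gamma}$ for some $\gamma>0$, which proves (12).

For $1/2<\nu<1$, put $\Psi(z)=|z|^{2\nu}$ and $g(r)=r^{2\nu-2}$. For $\nu=1$, put $\Psi(z)=-|z|^2\log|z|$ and $g(r)=\log(1/r)$. The integral defining $E$ shows that $E+c\Psi$ has locally bounded derivatives up to order three for some $c>0$, uniformly in $h$. Moreover $\partial^2\Psi(z)\asymp g(|z|)>0$ near $0$, since $2\nu>1$.

Fix $x\in\Sigma$, and take $r_0$ small enough that $G\ge c$ on $B_{2r_0}(x)\times B_{2r_0}(x)$. For $|x'-x|\le r_0/2$,
$$\partial^2v(x')=c\int_{B_{r_0}(x)}\partial^2\Psi(x'-y)\,G(x',y)\,d\xi(y)+V_1(x'),$$
with $V_1$ bounded and Hölder. Put $I(\eta)=\int_{B_{r_0}(x)}g(|x-y|\vee\eta)\,d\xi(y)$. The average of $g(|x'-y|)$ over a segment of length comparable to $\eta$ through $x$ is comparable to $g(|x-y|\vee\eta)$. Therefore
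$$cI(\eta)-C\le\eta^{-2}\bigl[v(x)-2v(x+\eta e_x)+v(x+2\eta e_x)\bigr]=o(1).$$
Third differences of $\Psi$ at $z$ are $O(\eta^3(|z|\vee\eta)^{2\nu-3})$. Freezing $G(x',y)$ and $V_1(x')$ at $x'=x$ gives
$$\eta^{-2}|\delta^3_\eta(x)|\le C\eta^\gamma(1+I(\eta))+C\int_{B_{r_0}(x)}\eta\,(|x-y|\vee\eta)^{2\nu-3}d\xi(y).$$
Finally, $\sum_{j\le l}\eta_j(r\vee\eta_j)^{2\nu-3}\le Cg(r\vee\eta_l)$. So the sum in (12) is at most $C(1+I(\eta_l))\le C+o(1)$. ∎

**Assumption 2.** $f\sim\mathcal{GP}(0,k)$, the belief $\pi$ is continuous, and $\beta_t\uparrow\infty$ with $\beta_T\gamma_T=o(T)$, where $\gamma_T$ is the maximum information gain. Logarithmic schedules qualify.

We import the bound $\sum_{t\le T}4\hat w_t^2\le C_1\beta_T\gamma_T$, with $C_1=8/\log(1+1/\lambda)$, which holds for any query sequence (Srinivas et al., 2010, Lemma 5.4). For each $\epsilon>0$, it leaves only $o(T)$ rounds with $\hat w_t>\epsilon$.

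**Lemma 2 (consistency).** *Under Assumption 2, almost surely $\sigma_t\to0$ and $\mu_t\to f$ uniformly.*

*Proof.* The $\mu_t$ are conditional expectations of an integrable $C(\mathcal X)$-valued variable, so they converge uniformly almost surely. Lemma 1 gives $\sigma_t\to0$. Then $\mathbb E(f(x)-\mu_t(x))^2=\mathbb E\sigma_t^2(x)\to0$ identifies the limit. ∎

**Theorem 4 (forgetting stops at $\nu=1/2$).** *Under Assumption 2, for every $\alpha\in(0,1)$:*

*(a) If $\nu>1/2$ and $\pi$ is not constant, then $\liminf R_T/T>0$ with positive probability.*

*(b) If $\nu>1$ and $\pi\in C^1$, then $\liminf R_T/T>0$ almost surely on the event that every maximizer of $f$ is interior and has $\nabla\pi\ne0$.*

*(c) If $\nu=1/2$ and $d=1$, then $R_T/T\to0$ almost surely.*

*Proof of (a) and (b).* If $\liminf R_T/T=0$, there is a sequence of rounds with $\hat w_t\to0$ and $\Delta(x_t)\to0$. Along it, $U_t(x_t)\to f^\star$. We derive a contradiction along these rounds.

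(a) Choose interior points $p,q$ and a ball $B$ around $p$ on which $M\le M(q)-c$. Let $f_0\le0$ be continuous and vanish exactly at $p$ and $q$. By Theorem 3, there is $\kappa>0$ such that $\|w_t+f_0\|_\infty\ge\kappa$ for all large $t$, whatever the queries.

Consider the event that $\|f-f_0\|_\infty<\epsilon$ and all maximizers lie in the interior of $B$. It is a nonempty open subset of $C(\mathcal X)$, so it has positive probability under a Matérn prior. On it, $x_t\in B$ eventually. With $u_t=U_t(x_t)-a_t$, comparison with $q$ in (1) gives
$$(M(q)-c)\,u_t\ge M(q)(u_t-2\epsilon-o(1)).$$
By (2), $b_t-a_t\le2\epsilon/(cm)+o(1)$. Hence $\|w_t+f_0\|_\infty\le2\epsilon/(cm)+2\epsilon+o(1)$, which is below $\kappa$ for small $\epsilon$.

(b) Pass to a subsequence with $x_t\to x^\star$ and $a_t\to a\le f^\star$. If $a=f^\star$, then (2) gives $w_t\to\Delta$ uniformly, contradicting Theorem 3. If $a<f^\star$, then (1) shows that $x^\star$ maximizes $M(f-a)$. Sample paths are $C^1$ and $\nabla f(x^\star)=0$, so $(f^\star-a)\nabla M(x^\star)=0$, again a contradiction. ∎

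*Proof of (c).* It suffices to show $\liminf a_t\ge f^\star$, because then $\Delta(x_t)\le\hat w_t+o(1)$.

Let $k=e^{-|x-y|/\ell}$ and $p_t=\sigma_t^{-2}$, regarded on all of $\mathbb R$. The posterior covariance is the Green function of a Sturm–Liouville operator with positive potential. For $x\le y$ it equals $u_-(x)u_+(y)$, where $u_\pm>0$, $u_-$ increases, $u_+$ decreases, and their Wronskian is $2/\ell$.

Put $\rho_t(x,y)=\frac2\ell|\int_x^yp_t|$. It follows that the squared posterior correlation is $e^{-\rho_t(x,y)}$, and that $|\log p_t(x)-\log p_t(y)|\le\rho_t(x,y)$. The variance update becomes
$$\log p_t(x)-\log p_{t-1}(x)=-\log\bigl(1-\varepsilon_te^{-\rho_{t-1}(x,x_t)}\bigr),\qquad\varepsilon_t=\frac1{1+\lambda p_{t-1}(x_t)}\to0.\tag{13}$$

*Step 1 (a point of excess precision).* Suppose $a=\liminf a_t<f^\star$. Choose $T_n\to\infty$ and $z_n\to z$ with $U_{T_n}(z_n)\to a$, so that $w_{T_n}(z_n)\to a-f(z)\ge0$. By (2), there is $\gamma>a-f(z)$ such that all late queries near $z$ have $\hat w_t\ge\gamma$.

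Let $P=p_{T_n-1}(z_n)\to\infty$ and $W=\{x\in[0,1]:|x-z_n|\le P^{-1/2}\}$. Let $q_t$ be the largest $p_{s-1}(x_s)$ over $s\le t$ with $x_s\in W$, or $0$ if there is no such $s$. For some $\theta>0$ and all large $n$,
$$q_{T_n-1}\le\beta_{T_n}/\gamma^2\le e^{-\theta}P .$$

*Step 2 (bounds in the window).* Suppose $q_t\to\infty$, and let it be attained at round $s$. Then $s\to\infty$. By (1), Lemma 2, continuity of $M$ and $f$, and $\hat w_s\ge\gamma$, we have $w_s\le(1+o(1))\hat w_s$ on $W$. Hence $p_t\ge(1-o(1))q_t$ on $W$.

For an upper bound, put $\bar q=q_t+\ell P^{1/2}$. Take an interval of length $\ell/(4\bar q)$ centred at $x$, where $|x-z_n|\le P^{-1/2}/2$. Its last query up to round $t$ had variance at least $1/\bar q$. The average of the $j$ earlier observations in the interval predicts that value with mean squared error at most $1/(2\bar q)+\lambda/j$. So $j\le2\lambda\bar q$. Inserting a tent function on the interval into
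$$p_t(x)=\min\Bigl\{\|u\|_k^2+\lambda^{-1}\sum_{s\le t}u(x_s)^2:\ u(x)=1\Bigr\}$$
gives $p_t(x)\le C\bar q$.

*Step 3 (rescaled limit).* For $r\le0$, let $t(r)$ be the first round with $p_t(z_n)\ge e^rP$. Define
$$L_n(x,r)=\log\frac{p_{t(r)}(z_n+x/P)}P,\qquad\tau_n(r)=\log\frac{q_{t(r)}}P .$$
By (13), $L_n(0,r)\to r$. By Step 2, $L_n\le C$ on bounded sets, so $L_n$ is uniformly Lipschitz in $x$. By (13), its increments in $r$ at $x$ and at $y$ have ratio at most $(1+o(1))e^{C|x-y|}$.

Along a subsequence, the intervals $P([0,1]-z_n)$ converge to a closed interval $\mathcal I\ni0$, $L_n\to L$ locally uniformly, and $\tau_n\to\tau$ pointwise with $\tau$ nondecreasing. The limits satisfy
$$L(0,r)=r,\qquad\tau\le L\le\tau+C\ \text{ on }\mathcal I .$$
So $\phi(r)=r-\tau(r)$ is bounded, and $\phi(0)\ge\theta$.

Let dots denote $r$-derivatives. For almost every $r$, the following hold:

- $\dot\tau(r)$ exists.
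- $\dot L(x,r)$ exists for rational $x$. By the ratio bound, it then exists for all $x$ and is continuous in $x$.
- $\liminf\dot L(x,r)<\infty$ along each unbounded end of $\mathcal I$. This is Fatou's lemma, since $\int\dot L(x,r)\,dr$ over a bounded range is bounded uniformly in $x\in\mathcal I$.

*Step 4 (excess precision decays).* Fix such an $r<0$ with $\phi(r)>0$, and let $r_j\downarrow r$. By (13), $L_n(0,r_j)-L_n(0,r)$ is a sum of contributions of queries. Passing to subsequences, at least half of it comes from one side, say from $x_t\le z_n$.

Suppose $x\in\mathcal I$, $x\le0$, and $L(\cdot,r)>\tau(r)$ on $[x,0]$. A query at rescaled position $y$ between $t(r)$ and $t(r_j)$ forces $L_n(y,r)\le\tau_n(r_j)$. So for large $j$, and then large $n$, no such query falls in a neighbourhood of $[x,0]$. In particular, $x$ is not the left endpoint of $\mathcal I$.

Put $\varrho(x)=\frac2\ell\int_x^0e^{L(y,r)}dy$. In the limit, moving the evaluation point from $0$ to $x$ multiplies left contributions by $e^{\varrho(x)}$ and right contributions by $e^{-\varrho(x)}$. Thus $\dot L(x,r)\ge\cosh\varrho(x)$.

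Since $\varrho$ grows at least linearly on $\mathcal I$, Step 3 shows that this cannot hold for all $x\le0$. So there is a largest $y<0$ in $\mathcal I$ with $L(y,r)=\tau(r)$. The function $L(y,\cdot)-\tau\ge0$ has a minimum at $r$, and $\varrho(y)\ge L(0,r)-L(y,r)=\phi(r)$. Hence
$$\dot\tau(r)=\dot L(y,r)\ge\cosh\phi(r).$$

Because $\tau$ is nondecreasing, $\phi(r')-\phi(r)\le\int_r^{r'}(1-\dot\tau)\le r'-r$ for $r<r'$. If $\phi(r')\ge\theta$, then $\phi$ is positive, and hence nonincreasing, on $(r'-\theta,r']$. Iterating from $r'=0$ gives $\phi\ge\theta$ everywhere. Then $\phi(r)\ge|r|(\cosh\theta-1)$, which contradicts boundedness. ∎

### A.4 A safe baseline

**Remark 1.** In their experiments, Giroux et al. (2026) shape the excess of UCB over the incumbent. An elementary variant of that choice is safe for every kernel. Replace $a_t$ in (1) by $l_t=\max_x(\mu_{t-1}-w_t)(x)$, and work on the event that $|f-\mu_{t-1}|\le w_t$ for all $t$.

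Then $l_t\le f^\star$, and $u_t=U_t(x_t)-l_t$ satisfies $m(f^\star-l_t)\le u_t\le2\hat w_t$. Hence
$$\Delta(x_t)\le(f^\star-l_t)-u_t+2\hat w_t\le2\hat w_t/m .$$
So $R_T\le m^{-1}\sqrt{C_1T\beta_T\gamma_T}$ under static trust, for any belief.
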